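\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fl}{\mathbb{F}_\ell}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathrm{PG}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The largest critical exponent of a cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
Fix a finite field $\Fq$. We prove that the largest critical exponent of a $k$-dimensional linear code over $\Fq$ of dual distance at least $4$ differs by at most $k^{1/2+o(1)}$ from $\log_q$ of the size of a largest cap in $\PG(k-1,q)$. Finding the asymptotically best form of Kung's bound at this dual distance is therefore equivalent to finding the growth rate in the cap set problem. The result extends to codes whose $r$-th dual weight is at least $r+3$, where $r<q$, and to the number of codewords needed to cover any prescribed number of coordinates. As consequences, we determine for $q\le 3$ the fixed dual weights for which the generalized Kung bound is asymptotically sharp, and we obtain the lower bound $R_q(2,t)\ge t^{2-o(1)}$ for vector space Ramsey numbers.
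\end{abstract}

\section{Introduction and main result}

Let $C$ be a non-degenerate $[n,k]$ code over $\Fq$. For $1\le i\le n$ we write $c_i$ for the least number of codewords whose supports together cover at least $i$ coordinates. Johnsen, Shiromoto and Verdure~\cite{JSV} show that $c_i$ is also the least $m$ with $P_i(q^m)+\ldots+P_n(q^m)\ne0$, the $P_j$ being the extended weight polynomials of $C$. The number $c_n$ is the critical exponent of Crapo and Rota~\cite{CR}. We ask how large the $c_i$ can be when the dual code has no subcodes of small support.

We view $C$ through the columns of a generator matrix, which are $n$ non-zero vectors spanning $\Fq^k$, and we call $C$ \emph{projective} if no two columns are proportional. Codewords correspond to linear functionals on $\Fq^k$. Hence $c_i$ is the least codimension of a subspace containing at most $n-i$ columns. The $r$-th generalized Hamming weight $d_r^\perp$ of the dual code is the least size of a set of columns of nullity $r$ (see~\cite{W}). We put $d_r^\perp=\infty$ if there is no such set, and $d^\perp=d_1^\perp$.

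\begin{lemma}\label{dict}
Let $r\ge1$ and $1\le j\le k$. Then $d_r^\perp>r+j$ if and only if every $j$-dimensional subspace of $\Fq^k$ contains fewer than $r+j$ columns.
\end{lemma}

\begin{proof}
Any $r+j$ columns in a $j$-dimensional subspace contain a set of nullity $r$. Conversely, a set of nullity $r$ and size at most $r+j$ has rank at most $j$. Adding columns which raise the rank, we reach a set of rank $j$ and size $r+j$.
\end{proof}

In particular $d^\perp\ge4$ means that the columns form a \emph{cap} in $\PG(k-1,q)$, that is, a set of points of which no three are collinear. The following bound is due to Kung~\cite{K} for $r=1$, and to Johnsen, Shiromoto and Verdure in general.

\begin{theorem}[\cite{JSV}]\label{kung}
For $1\le r\le n-k$ one has $c_{n+1-r}\le k+r-d_r^\perp+2$.
\end{theorem}

The simplex code has $d^\perp=3$ and $c_n=k$, so the first case in which one can hope for a better bound is $d^\perp\ge4$. There Kung's bound gives $c_n\le k-1$, and Britz and Shiromoto~\cite{BS} lower this to $k-2$. An estimate of another kind involves only the length.

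\begin{proposition}\label{avg}
For $1\le i\le n$ one has
\[c_n-\log_q(n+1-i)-1\;\le\; c_i\;\le\;\log_q\frac{n}{n+1-i}+1.\]
\end{proposition}

\begin{proof}
A non-zero vector lies in the common kernel of $m$ random functionals with probability $q^{-m}$. Therefore:
\begin{equation}\label{kernel}
\parbox{0.82\textwidth}{given $n'$ non-zero vectors, some subspace of codimension at most $m$ contains at most $n'q^{-m}$ of them.}
\end{equation}
For the right inequality, apply this to all columns, with the least $m$ such that $nq^{-m}<n+1-i$. For the left one, take a subspace of codimension $c_i$ containing at most $n-i$ columns, and apply it to those columns with $m=\lfloor\log_q(n+1-i)\rfloor+1$.
\end{proof}

\begin{definition}
For $k\ge2$, let $N_q(k,r)$ be the largest length of a non-degenerate $k$-dimensional code over $\Fq$ with $d_r^\perp\ge r+3$.
\end{definition}

By Lemma~\ref{dict} the condition says that no projective line carries more than $r+1$ columns, and $N_q(k,1)$ is the size of a largest cap. For $r\ge q$ the simplex code satisfies the condition, so the range of interest is $r\le q-1$.

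Every code with $d_r^\perp\ge r+3$ satisfies $c_n\le\log_qN_q(k,r)+1$, by Proposition~\ref{avg}. This estimate looks wasteful. The standard large caps are products inside an affine space, and these have critical exponent $1$. Random sets of points do have large critical exponent, but they contain more collinear triples than points as soon as their size is much above $q^{k/2}$. Our main result says that the estimate nevertheless has the right main term, and that one code shows this for all the $c_i$ at once.

\begin{theorem}[Main result]\label{main}
For every prime power $q$ there is a constant $\kappa>0$ such that the following holds with
\[\Delta(k)=\sqrt{k}\,\exp\bigl(\kappa\sqrt{\log k\,\log\log k}\,\bigr)=k^{1/2+o(1)}.\]
If $1\le r\le q-1$ and $k$ is sufficiently large in terms of $q$, then there is a projective $[n,k]$ code over $\Fq$ with $d_r^\perp\ge r+3$ and
\[c_i\ge\log_q\frac{N_q(k,r)}{n+1-i}-\Delta(k)\qquad\text{for } i=1,\ldots,n.\]
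\end{theorem}

Let $a_q(k)$ be the largest size of a subset of $\Fq^k$ with no three points on an affine line. A product of two such sets is again one, so by Fekete's lemma
\[\theta_q=\lim_{k\to\infty}\frac{\log_qa_q(k)}{k}=\sup_k\frac{\log_qa_q(k)}{k}\]
exists. To determine $\theta_q$ is the cap set problem.

\begin{corollary}\label{caps}
Fix $q$, and let $\Gamma_q(k)$ be the largest critical exponent of a $k$-dimensional code over $\Fq$ with $d^\perp\ge4$. For large $k$,
\[\log_qN_q(k,1)-\Delta(k)\le\Gamma_q(k)\le\log_qN_q(k,1)+1,\]
and $\Gamma_q(k)/k\to\theta_q$. Here $\theta_2=1$, and $2/3\le\theta_q<1$ for $q\ge3$.
\end{corollary}

\begin{proof}
The inequalities come from Theorem~\ref{main} and Proposition~\ref{avg}. The limit follows since $a_q(k-1)\le N_q(k,1)\le a_q(k)$. Clearly $a_2(k)=2^k$. The graph of an anisotropic binary quadratic form shows that $a_q(3)\ge q^2$. The inequality $\theta_q<1$ for $q\ge3$ is the theorem of Ellenberg and Gijswijt~\cite{EG}.
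\end{proof}

\begin{remark}
Dowling~\cite{D} found an earlier link between the packing problem and the critical problem: the former asks for the critical exponent of one particular matroid, formed by all vectors of small weight. Corollary~\ref{caps} is different in nature, since it concerns the critical exponents of the caps themselves. For $q=2$, Geelen and Nelson~\cite{GN} construct dense caps of arbitrarily large critical exponent. Determining $\Gamma_2(k)$ amounts to a vector space Ramsey problem studied in~\cite{FY,HP}, to which we return in Section~\ref{sharp}.
\end{remark}

\begin{remark}
The proof borrows several ideas. The use of a dense set whose difference set avoids a set of large critical exponent goes back to~\cite{GN}. Our choice of such a pair adapts the separation of linear from non-linear index coding by Lubetzky and Stav~\cite{LS}. That separation rests on matrices of Frankl--Wilson type~\cite{FW,A} and on a rank argument from~\cite{H,BBJK}. Passing to a random subspace is analogous to the random sampling of Ramsey graphs in~\cite{AR,MV}. We prove everything we need from these sources.
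\end{remark}

\section{Proof of the main result}

In this section $q$ is fixed, $k$ is large, and implied constants depend only on $q$. We would like to superimpose many random affine images of one longest code without creating new collinear triples. The following proposition provides a region of space for each image.

\begin{proposition}\label{labels}
For all large $k$ there are a positive integer
\[t\le\sqrt{k}\,\exp\bigl(O(\sqrt{\log k\,\log\log k}\,)\bigr)\]
and a set $\Omega\subseteq\Fq^k$ of non-zero, pairwise non-proportional vectors, partitioned into classes $\Omega_\lambda$, with the following properties.
\begin{enumerate}
\item[(a)] If $v,v',v''\in\Omega$ and $\alpha v+\alpha'v'+\alpha''v''=0$ with $\alpha,\alpha',\alpha''\in\Fq^*$, then $v,v',v''$ lie in the same class and $\alpha+\alpha'+\alpha''=0$.
\item[(b)] For every subspace $U$ of dimension at least $t$, at least $k^2$ classes satisfy $|\Omega_\lambda\cap U|\ge q^{-t}|U|$.
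\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}, assuming Proposition~\ref{labels}]
Take a $k$-dimensional code of length $N=N_q(k,r)$ with $d_r^\perp\ge r+3$, and let $K\subseteq\Fq^k$ be its set of distinct columns. No column occurs more than $r+1\le q$ times, so $|K|\ge N/q$. An affine line lies in a $2$-dimensional subspace, and so contains at most $r+1$ points of $K$. Put $m=\lfloor\log_q|K|\rfloor-t-1$. We construct a projective code with $d_r^\perp\ge r+3$ and $c_n>m$. We may assume $m\ge0$, since otherwise the code $\Fq^k$ will do.

Choose affine bijections $g_\lambda$ of $\Fq^k$ independently and uniformly at random, one for each class, and set
\[S=\bigcup_\lambda\{v\in\Omega_\lambda : g_\lambda(v)\in K\}.\]
Suppose that a $2$-dimensional subspace contains two distinct vectors $v,v'\in S$. Any further vector of $S$ in it has the form $\alpha v+\alpha'v'$ with $\alpha\alpha'\ne0$. By (a), such a vector lies on the affine line through $v$ and $v'$, and all three belong to one class $\Omega_\lambda$. Applying $g_\lambda$, we see that the subspace contains at most $r+1$ vectors of $S$.

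Now fix a subspace $U$ of codimension $m$. Then $\dim U\ge t$. For each of the $k^2$ classes given by (b), the random variable $Y_\lambda=|S\cap\Omega_\lambda\cap U|$ has mean
\[\E Y_\lambda\ge q^{-t}|U|\cdot|K|q^{-k}=|K|q^{-m-t}\ge q.\]
The affine group is $2$-transitive, so $g_\lambda$ maps two given distinct points into $K$ with probability
\[\frac{|K|(|K|-1)}{q^k(q^k-1)}\le\left(\frac{|K|}{q^k}\right)^2.\]
The variance of $Y_\lambda$ is therefore at most its mean, and Chebyshev's inequality gives $\Pr(Y_\lambda=0)\le1/q$. The $Y_\lambda$ are independent, so $S$ misses $U$ with probability at most $q^{-k^2}$. There are at most $q^{km}<q^{k^2}$ choices of $U$. Hence the $g_\lambda$ can be chosen so that $S$ meets every subspace of codimension $m$.

Take as columns the vectors of $S$, together with a basis of a complement of the span of $S$. The added columns take part in no linear relation. We obtain a projective $k$-dimensional code with at most $r+1$ columns in each $2$-dimensional subspace, so that $d_r^\perp\ge r+3$, and with
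\[c_n\ge m+1\ge\log_qN-t-2.\]
Proposition~\ref{avg} now gives the theorem, provided that $\kappa$ is large enough to ensure $t+3\le\Delta(k)$.
\end{proof}

It remains to construct $\Omega$. Let $p$ be the characteristic of $\Fq$, and let $\ell$ be the smallest prime different from $p$. For an integer $w\ge2$ put
\[X=\{1,\ldots,w\}^w,\qquad h=w^{2p\ell\lceil\sqrt w\,\rceil},\qquad s=\frac{|X|}{wh}.\]
We take $w$ to be the least integer for which $s^2>2k$. Then $s$ is a positive integer, $w\to\infty$ with $k$, and the minimality of $w$ gives $|X|=w^w\le\sqrt k\,w^{O(\sqrt w)}$. It follows that $w\log w=O(\log k)$, and therefore
\begin{equation}\label{sizeX}
|X|\le\sqrt{k}\,\exp\bigl(O(\sqrt{\log k\,\log\log k}\,)\bigr).
\end{equation}

\begin{lemma}\label{matrices}
There are $X\times X$ matrices $M$ and $M'$ with entries $0$ and $1$, whose entrywise product is the identity matrix, such that $M$ has rank at most $h$ over $\Fl$ and $M'$ has rank at most $h$ over $\Fq$.
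\end{lemma}

\begin{proof}
For $\pi\in\{p,\ell\}$ let $e_\pi$ be the least power of $\pi$ exceeding $\sqrt w$, so that $e_\pi\le\pi\sqrt w$. Let $M^\pi_{xx'}$ be $1$ if $e_\pi$ divides the Hamming distance $\delta$ between $x$ and $x'$, and $0$ otherwise. As $e_pe_\ell>w\ge\delta$, the entrywise product of $M=M^\ell$ and $M'=M^p$ is the identity.

Write $e=e_\pi$. The sum $\sum_{j<e}(-1)^j\binom{\delta}{j}$ equals $1$ if $\delta=0$, and $(-1)^{e-1}\binom{\delta-1}{e-1}$ otherwise. By Lucas' theorem it is congruent to $M^\pi_{xx'}$ modulo $\pi$. Thus
\[M^\pi_{xx'}\equiv\sum_{J\subseteq\{1,\ldots,w\},\ |J|<e}(-1)^{|J|}\prod_{j\in J}\mathbf 1[x_j\ne x'_j]\pmod\pi.\]
The summand indexed by $J$ is a matrix with at most $w^{|J|}$ distinct rows. So the rank of $M^\pi$ in characteristic $\pi$ is at most $\sum_{j<e}w^{2j}\le w^{2e}\le h$.
\end{proof}

\begin{lemma}\label{smallcap}
There is a set $T\subseteq\Fq^{7s}$ which meets every subspace of codimension at most $s$, and in which any three or fewer distinct vectors are linearly independent.
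\end{lemma}

\begin{proof}
Choose $q^{2s}$ vectors independently and uniformly. The probability that some three are dependent is at most $q^{6s}q^{3-7s}$. The probability that some subspace of codimension $s$ contains none of them is at most $q^{7s^2}\exp(-q^s)$. Both tend to $0$ as $k$, and with it $s$, grows.
\end{proof}

Fix a non-trivial additive character $\psi:\Fq\to\mathbb C^*$. For a vector $y$ over $\Fq$ and $\alpha\in\Fq^*$, let $\nu_\alpha(y)\in\Fl$ be the number of entries of $y$ equal to $\alpha$, reduced modulo $\ell$. We call $\nu(y)=(\nu_\alpha(y))_{\alpha\in\Fq^*}$ the \emph{type} of $y$.

\begin{lemma}\label{types}
There is an integer $\sigma=O(s)$ such that every type occurs in $\Fq^\sigma$, and such that, if $y$ is uniformly distributed on the vectors of any one type, then $|\E\,\psi(\eta\cdot y)|\le q^{-4s}$ for all non-zero $\eta\in\Fq^\sigma$.
\end{lemma}

\begin{proof}
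Let $\zeta\in\mathbb C$ be a primitive $\ell$-th root of unity, and let $\beta$ be a type. For $y$ uniform on $\Fq^\sigma$ and any $\eta\in\Fq^\sigma$,
\[\E\bigl(\mathbf 1[\nu(y)=\beta]\,\psi(\eta\cdot y)\bigr)=\ell^{1-q}\sum_f\zeta^{-\sum_{\alpha\ne0}f(\alpha)\beta_\alpha}\prod_{j=1}^\sigma\Bigl(\frac1q\sum_{\alpha\in\Fq}\zeta^{f(\alpha)}\psi(\eta_j\alpha)\Bigr),\]
where $f$ runs over the $\ell^{q-1}$ functions $\Fq\to\Fl$ with $f(0)=0$. The root of unity $\zeta^{f(\alpha)}\psi(\eta_j\alpha)$ equals $1$ for $\alpha=0$. It differs from $1$ when $f(\alpha)\ne0$, because the values of $\psi$ are $p$-th roots of unity. So for $f\ne0$ each factor of the product has modulus at most some $\rho<1$ depending only on $q$. For $f=0$ the product is $\mathbf 1[\eta=0]$.

Hence the left side is within $\rho^\sigma$ of $\ell^{1-q}\mathbf 1[\eta=0]$. Choose $\sigma=O(s)$ with $\rho^\sigma\le\frac12\ell^{1-q}q^{-4s}$. The case $\eta=0$ shows that each type has probability at least $\frac12\ell^{1-q}$, and dividing by this probability gives the claim.
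\end{proof}

We now define the building block. Let
\[W=\Fq^X\oplus(\Fq^\sigma)^h\oplus\Fq^{7s},\]
with elements written $(z,y,u)$, where $y=(y_1,\ldots,y_h)$. Since $sh<|X|$, we have $\dim W=O(|X|)$. Let $f_1,\ldots,f_h:X\to\Fl$ span the row space of $M$ over $\Fl$. Let $A$ be the set of $(z,y,u)\in W$ satisfying the equations
\begin{equation}\label{defA}
\sum_{x\,:\,z_x=\alpha}f_j(x)+\nu_\alpha(y_j)=0\qquad(1\le j\le h,\ \alpha\in\Fq^*)
\end{equation}
in $\Fl$. Let $Z$ be the set of $z\in\Fq^X$ for which there is an $x\in X$ such that
\begin{equation}\label{defZ}
z_x\ne0,\quad\text{and}\quad z_{x'}=0\ \text{ for all } x'\ne x \text{ with } M_{xx'}=1.
\end{equation}
Finally put $B=Z\times\{0\}\times T\subseteq W$.

\begin{lemma}\label{block}
\begin{enumerate}
\item[(i)] The set $A$ contains $0$ and is closed under multiplication by scalars, and $A-A$ is disjoint from $B$.
\item[(ii)] The set $B$ meets every subspace of $W$ of codimension at most $s$.
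\item[(iii)] There is a probability distribution $\mu$ on $A$ with $|\E_{a\sim\mu}\,\psi(\xi(a))|\le q^{-4s}$ for every non-zero linear functional $\xi$ on $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The zero vector satisfies~\eqref{defA}, and multiplication by a non-zero scalar permutes these equations. Suppose that $(z,y,u)$ and $(z',y',u')$ lie in $A$ and that their difference lies in $B$. Then $y=y'$, so
\[\sum_{x'\,:\,z_{x'}=\alpha}M_{xx'}=\sum_{x'\,:\,z'_{x'}=\alpha}M_{xx'}\quad\text{in }\Fl\]
for all $x\in X$ and $\alpha\in\Fq^*$. Choose $x$ as in~\eqref{defZ} for the vector $z-z'$, and let $\alpha$ be a non-zero one of the two distinct elements $z_x,z'_x$. The terms with $x'\ne x$ contribute equally to the two sums, while $M_{xx}=1$ occurs in exactly one. This is a contradiction.

(ii) A subspace of codimension at most $s$ intersects each of the summands $\Fq^X$ and $\Fq^{7s}$ in codimension at most $s$. By Lemma~\ref{smallcap}, it is therefore enough to show that $Z$ meets every subspace $U\subseteq\Fq^X$ of codimension at most $s$.

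Suppose that $U$ misses $Z$, and let $x\in X$. On $U$, the coordinate $z_x$ vanishes wherever all the coordinates $z_{x'}$ with $x'\ne x$ and $M_{xx'}=1$ vanish, and so it is a linear combination of them. Hence there is an $X\times X$ matrix $Q$ over $\Fq$, with rows in $U^\perp$, such that $Q_{xx}=1$, and $Q_{xx'}=0$ whenever $M_{xx'}=0$. The entrywise product of $Q$ and $M'$ is the identity. It is also a submatrix of $Q\otimes M'$, which has rank at most $sh$. Thus $|X|\le sh$, contrary to the definition of $s$.

(iii) Choose $z$ and $u$ independently and uniformly. The equations~\eqref{defA} then prescribe the type of each $y_j$, and we choose the $y_j$ independently and uniformly with these types. If $\xi$ depends on some $y_j$, condition on all the other components and apply Lemma~\ref{types}. Otherwise $\xi$ is a non-zero functional of $(z,u)$, and the expectation is $0$.
\end{proof}

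Let $\Theta\subseteq W^s$ be the set of sequences $v=(v_1,\ldots,v_s)$ with one entry in $B$ and all other entries in $A$. As $A\subseteq A-A$ is disjoint from $B$, the index $i$ with $v_i\in B$ is unique, and we call it the \emph{special index} of $v$. If $v_i=(z,0,u)$, we call $(i,u)$ the \emph{label} of $v$. We write $\Theta_\lambda$ for the set of elements with label $\lambda$.

\begin{lemma}\label{relations}
Let $v,v',v''\in\Theta$ and $\alpha,\alpha',\alpha''\in\Fq^*$. If $v=\alpha v'$, then $\alpha=1$. If $\alpha v+\alpha'v'+\alpha''v''=0$, then $v,v',v''$ have the same label and $\alpha+\alpha'+\alpha''=0$.
\end{lemma}

\begin{proof}
Let the labels be $(i,u)$, $(i',u')$ and $(i'',u'')$. If $v=\alpha v'$, then $i=i'$, since $A$ is closed under scalars. So $u=\alpha u'$, and Lemma~\ref{smallcap} gives $\alpha=1$.

Consider the three-term relation. If the special indices are not all equal, then one of them, say $i$, differs from both of the others. Then $v_i\in B$ is a linear combination of $v'_i,v''_i\in A$, contradicting Lemma~\ref{block}(i). So the special indices agree, and $\alpha u+\alpha'u'+\alpha''u''=0$. By Lemma~\ref{smallcap}, no vector can occur exactly once among $u,u',u''$. Thus $u=u'=u''\ne0$, and the coefficients sum to zero.
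\end{proof}

\begin{lemma}\label{blocking}
The set $\Theta$ meets every subspace of $W^s$ of codimension less than $s^2$.
\end{lemma}

\begin{proof}
Let $D$ be the annihilator of the subspace, so that $\dim D<s^2$. We write its elements as $\xi=(\xi_1,\ldots,\xi_s)$ with $\xi_j\in W^*$. For $J\subseteq\{1,\ldots,s\}$, let $D_J$ consist of those $\xi\in D$ with $\xi_j=0$ for all $j\notin J$.

Choose $J$ maximal subject to $\dim D_J\ge s|J|$. The empty set satisfies this inequality and the full set does not, so $J$ exists and its complement $I$ is non-empty. Let $D'$ be the projection of $D$ to the components in $I$, and define $D'_L$ for $L\subseteq I$ in the same way as above. By maximality, for non-empty $L\subseteq I$,
\begin{equation}\label{light}
\dim D'_L=\dim D_{J\cup L}-\dim D_J<s|L|.
\end{equation}

Fix $i\in I$. By~\eqref{light} and Lemma~\ref{block}(ii), some $b\in B$ is annihilated by $D'_{\{i\}}$. Define a random $v\in\Theta$ by taking $v_i=b$, taking $v_j=0$ for $j\in J$, and drawing the remaining entries independently from $\mu$. Then $v$ lies in the given subspace exactly when $(v_j)_{j\in I}$ is annihilated by $D'$. The probability of this is
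\[\frac1{|D'|}\sum_{\xi\in D'}\psi(\xi_i(b))\prod_{j\in I\setminus\{i\}}\E_{a\sim\mu}\,\psi(\xi_j(a)).\]
Group the terms according to the set $L=\{j\in I\setminus\{i\}:\xi_j\ne0\}$. Each term with $L=\emptyset$ equals $1$, and $\xi=0$ gives one such term. For $L\ne\emptyset$ there are at most $q^{s(|L|+1)}\le q^{2s|L|}$ terms by~\eqref{light}, each of modulus at most $q^{-4s|L|}$. Together the non-empty sets $L$ contribute at most $(1+q^{-2s})^s-1<1$ in modulus. So the probability is positive.
\end{proof}

The space $W^s$ has dimension much larger than $s^2$, and we must pass to a space of dimension $k$. We can do so because $\Theta$ has a short Fourier expansion in characteristic $\ell$.

Let $\K$ be an algebraic closure of $\Fl$. As $\ell\ne p$, there is a non-trivial additive character $\chi:\Fq\to\K^*$. For a finite-dimensional $\Fq$-space $V$, the functions $\chi\circ\xi$ with $\xi\in V^*$ are $|V|$ distinct characters, and hence a basis of the space of functions $V\to\K$. The \emph{spectrum} of $\varphi:V\to\K$ is the set of $\xi$ whose coefficient in $\varphi$ is non-zero, and $\|\varphi\|$ denotes its size. We have $\|\varphi+\varphi'\|\le\|\varphi\|+\|\varphi'\|$ and $\|\varphi\varphi'\|\le\|\varphi\|\,\|\varphi'\|$, and $\|\varphi\circ\Phi\|\le\|\varphi\|$ for every linear map $\Phi$ into $V$. Part (i) of the next lemma is the usual uncertainty principle (see for instance~\cite{EKL}).

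\begin{lemma}\label{sparse}
Let $\varphi:V\to\K$ satisfy $\|\varphi\|\le q^\tau$, where $\tau$ is a positive integer.
\begin{enumerate}
\item[(i)] If $\varphi\ne0$, then the support of $\varphi$ has at least $q^{-\tau}|V|$ elements.
\item[(ii)] If the support of $\varphi$ meets every subspace of codimension at most $2k$, then there is a linear map $\Phi:\Fq^k\to V$ such that the support of $\varphi\circ\Phi$ meets every subspace of $\Fq^k$ of dimension $4\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All translates of $\varphi$ have the same spectrum, so their span has a basis consisting of at most $q^\tau$ translates. Every point of $V$ lies in the support of some translate, and hence in the support of a member of this basis.

(ii) Let $\Sigma$ be the spectrum of $\varphi$. Given a subspace of $V$, partition $\Sigma$ according to the restrictions of its elements to that subspace. By independence of characters, $\varphi$ vanishes on the subspace if and only if its coefficients sum to zero on each part.

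Choose $\Phi$ uniformly at random, and fix $U\subseteq\Fq^k$ of dimension $4\tau$. Let $D$ be the span of those elements of $\Sigma-\Sigma$ which vanish on $\Phi(U)$, and let $D^\perp\supseteq\Phi(U)$ be the common kernel of $D$. Two elements of $\Sigma$ agree on $\Phi(U)$ if and only if they agree on $D^\perp$. So if $\varphi$ vanishes on $\Phi(U)$, then it vanishes on $D^\perp$, which forces $\dim D\ge2k+1$. In that event some $2k+1$ linearly independent elements of $\Sigma-\Sigma$ vanish on $\Phi(U)$.

For given such elements this has probability $q^{-4\tau(2k+1)}$. There are at most $q^{2\tau(2k+1)}$ choices for them, and at most $q^{4\tau k}$ choices for $U$. The total probability of failure is thus at most $q^{-2\tau}<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{labels}]
We regard indicator functions as $\K$-valued. Let $L_{j,\alpha}:W\to\Fl$ be the left side of~\eqref{defA}. It is a sum of at most $\dim W$ functions of one coordinate each, so $\|L_{j,\alpha}\|\le q\dim W$. From $\mathbf 1_A=\prod_{j,\alpha}(1-L_{j,\alpha}^{\ell-1})$ we get $\|\mathbf 1_A\|\le(q\dim W)^{\ell qh}$. Any function on $W$ has a spectrum of size at most $q^{\dim W}$. Moreover
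\[\mathbf 1_\Theta(v)=\sum_{i=1}^s\mathbf 1_B(v_i)\prod_{j\ne i}\mathbf 1_A(v_j),\]
and $\mathbf 1_{\Theta_\lambda}$ is a single such product with a subset of $B$ in place of $B$. Hence $\|\mathbf 1_\Theta\|$ and all the $\|\mathbf 1_{\Theta_\lambda}\|$ are at most
\[s\,q^{\dim W}(q\dim W)^{\ell qhs}\le q^\tau\]
for some integer $\tau=O(|X|\log|X|)$.

As $s^2>2k$, Lemmas~\ref{blocking} and~\ref{sparse}(ii) give a linear map $\Phi:\Fq^k\to W^s$ such that $\Omega=\Phi^{-1}(\Theta)$ meets every subspace of dimension $4\tau$. The classes are the non-empty sets $\Omega_\lambda=\Phi^{-1}(\Theta_\lambda)$. Since $0\notin\Theta$ and $\Phi$ preserves linear relations, Lemma~\ref{relations} shows that the vectors of $\Omega$ are non-zero and pairwise non-proportional, and that (a) holds.

Put $b=\lfloor\log_qk^2\rfloor+1$ and $t=4\tau+sb$. By~\eqref{sizeX}, $t$ has the required size. Let $\dim U\ge t$, and suppose that $U$ meets fewer than $k^2$ classes. The labels $(i,u)$ of these classes involve fewer than $k^2$ vectors $u\in T$. By~\eqref{kernel}, some subspace $H\subseteq\Fq^{7s}$ of codimension at most $b$ contains none of them. Consider the $v\in U$ for which each of the $s$ entries of $\Phi(v)$ has its $\Fq^{7s}$-component in $H$. They form a subspace of dimension at least $t-sb=4\tau$ which misses $\Omega$, and this is impossible.

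So $U$ meets at least $k^2$ classes. For each of them, Lemma~\ref{sparse}(i), applied to the restriction of $\mathbf 1_{\Theta_\lambda}\circ\Phi$ to $U$, gives $|\Omega_\lambda\cap U|\ge q^{-\tau}|U|\ge q^{-t}|U|$. This proves (b).
\end{proof}

\section{An analysis of the sharpness of the generalized Kung bound}\label{sharp}

We keep $q$ fixed and $k$ large. Corollary~\ref{caps} turns bounds for caps into bounds for critical exponents, and conversely.

\begin{example}
For $q=3$, the construction of Tyrrell~\cite{T} and the upper bound of~\cite{EG} give $2.218\le3^{\theta_3}\le2.756$. Hence
\[0.725\,k<\Gamma_3(k)<0.923\,k\]
for large $k$. Any improvement of the asymptotic bounds for $\Gamma_3(k)/k$ is an improvement in the cap set problem.
\end{example}

Following~\cite{JSV}, we measure the gap in Theorem~\ref{kung} by
\[t_i=(k+r-d_r^\perp+2)-c_i,\qquad\text{where } r=n+1-i \text{ and } k+1\le i\le n.\]
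In that paper the simplex codes, for which every $t_i$ is $0$ or $1$, are contrasted with the first order Reed--Muller codes. The columns of the $k$-dimensional Reed--Muller code are the $q^{k-1}$ points of an affine hyperplane not containing $0$. All its $c_i$ equal $1$, and $t_n\ge k-2$. It turns out that the dual weights are not the cause of this large gap.

Let $C_k$ be a code given by Theorem~\ref{main} for $r=q-1$. The Reed--Muller code shows that $N_q(k,q-1)\ge q^{k-1}$, so $C_k$ satisfies
\begin{equation}\label{Ck}
c_i\ge k-1-\log_q(n+1-i)-\Delta(k)\qquad(1\le i\le n).
\end{equation}
The columns of $C_k$ are distinct projective points, and they contain no full line. By the theorem of Bose and Burton~\cite{BB}, a subset of $\PG(j-1,q)$ containing no line has at most $q^{j-1}$ points. Therefore
\begin{equation}\label{BoBu}
\text{each $j$-dimensional subspace contains at most $q^{j-1}$ columns of $C_k$.}
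\end{equation}

\begin{proposition}
Every dual weight $d_r^\perp$ of $C_k$ is at least the corresponding dual weight of the first order Reed--Muller code of dimension $k$. Nevertheless $C_k$ satisfies $t_i\le\Delta(k)+3$ for all $i=k+1,\ldots,n$.
\end{proposition}

\begin{proof}
Suppose that $C_k$ has $d_r^\perp=r+j<\infty$. Then some $r+j$ columns have rank $j$, so $r+j\le q^{j-1}$ by~\eqref{BoBu}. The Reed--Muller code has $q^{j-1}$ columns in some $j$-dimensional subspace, so its $r$-th dual weight is at most $r+j$. The same inequality gives $d_r^\perp-r=j\ge\log_qr$, and together with~\eqref{Ck} this bounds $t_{n+1-r}$ as claimed.
\end{proof}

For fixed $r$ and $d$, Theorem~\ref{kung} bounds $c_{n+1-r}$ by $k+r-d+2$ on the class of codes with $d_r^\perp\ge d$. We can now say when the main term $k$ is correct. The answer is complete for $q\le3$ and all $r$, and also for $r=1$ and all $q$.

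\begin{theorem}
Fix $q$, $r\ge1$ and $d\ge r+2$, and let $k$ be sufficiently large in terms of these.
\begin{enumerate}
\item[(i)] If $q^{d-r-2}\le d-2$, then there is a projective $[n,k]$ code over $\Fq$ with $d_r^\perp\ge d$ and $c_{n+1-r}\ge k-\Delta(k)-\log_qr-1$.
\item[(ii)] Suppose that $q^{d-r-2}>d-2$, and that $q\le3$ or $r=1$. Then there is an $\varepsilon>0$, independent of $k$, such that every non-degenerate $[n,k]$ code over $\Fq$ with $d_r^\perp\ge d$ has $c_{n+1-r}\le(1-\varepsilon)k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $j=d-r-1$. By Lemma~\ref{dict}, the condition $d_r^\perp\ge d$ says that each $j$-dimensional subspace contains at most $d-2$ columns. In case (i), the code $C_k$ has the required properties by~\eqref{Ck} and~\eqref{BoBu}.

In case (ii), no column occurs more than $d-2$ times. Also the set of columns contains no affine subspace of dimension $j-1$, since such a subspace has $q^{j-1}>d-2$ elements and lies in a linear subspace of dimension $j$. For $q=2$ and $q=3$, theorems of Bonin and Qin~\cite{BQ} and of Fox and Pham~\cite{FP}, respectively, state that a subset of $\Fq^k$ with no affine subspace of a given fixed dimension has at most $q^{(1-\varepsilon')k}$ elements for large $k$, where $\varepsilon'>0$ (see also~\cite[Theorems 1.8 and 1.9]{FY}). Now apply Proposition~\ref{avg}. If instead $q>3$ and $r=1$, then $d\ge4$, and Corollary~\ref{caps} applies.
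\end{proof}

Thus, among fixed lower bounds $d\ge3$ on the dual distance, Kung's original bound is asymptotically sharp exactly when $d=3$ or $(q,d)=(2,4)$.

\begin{remark}
The characteristic polynomial $P_n(x)$ of a $k$-dimensional non-degenerate code has degree $k$, and it vanishes at $1,q,\ldots,q^{c_n-1}$. So by~\eqref{Ck}, the characteristic polynomial of $C_k$ shares all but $k^{1/2+o(1)}$ of its roots with that of $\PG(k-1,q)$, although the columns of $C_k$ do not contain a single line.
\end{remark}

The vector space Ramsey number $R_q(2,t)$ is the least $k$ such that every red--blue colouring of the points of $\PG(k-1,q)$ has a red line, or a blue subspace of vector space dimension $t$. The lower bounds for $R_2(2,t)$ recorded in~\cite{FY,HP} are linear in $t$. Hunter and Pohoata prove that $R_2(2,t)=O(t^7)$, and conjecture that the true order is linear~\cite[Theorem 1.2 and Conjecture 1]{HP}. The codes $C_k$ show that the order is at least nearly quadratic, over every finite field.

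\begin{corollary}
For fixed $q$ and large $t$,
\[R_q(2,t)\ge t^2\exp\bigl(-5\kappa\sqrt{\log t\,\log\log t}\,\bigr).\]
\end{corollary}

\begin{proof}
Let $k$ be the integer part of the right side. Then $\log k\,\log\log k\le4\log t\,\log\log t$, so $\Delta(k)=o(t)$. Colour the columns of $C_k$ red and all other points blue. There is no red line, and by~\eqref{Ck} a blue subspace has dimension at most $k-c_n\le\Delta(k)+1<t$.
\end{proof}

\begin{remark}
The error term in Theorem~\ref{main} cannot in general be replaced by $k^{o(1)}$. Indeed $\log_2N_2(k,1)=k-1$, while the upper bound of~\cite{HP} shows that $k-\Gamma_2(k)$ is at least a constant multiple of $k^{1/7}$. We do not know whether $1/2$ is the correct exponent. Nor do we know whether Corollary~\ref{caps} has an analogue for dual distance $5$ or more, since Proposition~\ref{labels} controls only relations among at most three columns.
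\end{remark}

\end{document}
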